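# The Optimal Loss of Equivariance of Steerable Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

On a pixel grid, a steerable convolution commutes with rigid motions only approximately. Kundu and Kondor bound the error by a sum whose interpolation terms do not decrease for any choice of filter. We replace their bound by an exponentially small one and show that its exponent cannot be improved. For filters of radius $h$, the least relative error is $e^{-\pi h+o(h)}$ in every dimension $d\ge2$. If the interpolation must reproduce the pixel values, the exponent $\pi$ becomes $\pi(2-\sqrt2)$ for $d=2$ and $\pi(3\sqrt3-2\sqrt6)$ for $d=3$, while for $d\ge4$ exponential decay is impossible. The lower bounds cover all filters and all Hölder continuous interpolation kernels of subexponential size.

## 1 Introduction

A convolutional layer responds to a pattern in the same way wherever the pattern occurs. A steerable layer (Cohen & Welling, 2017; Weiler et al., 2018) is designed to do so in every orientation as well. In the continuum this is achieved exactly, by building the filter from radial profiles and spherical harmonics.

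Images, however, are stored on $\mathbb Z^d$, and few rigid motions preserve this lattice. To move an image one has to interpolate and resample it. If we move the input, apply the layer, and move the output back, we do not quite recover the original output. This paper determines how small the discrepancy can be for a filter of given radius.

### 1.1 Related Work

The closest result is Theorem 4 of Kundu & Kondor (2025), recalled in (3) below. It bounds this discrepancy for arbitrary inputs and rigid motions in $d$ dimensions, and we use its error measure throughout. For planar images sampled from smooth functions, Xie et al. (2021) obtained a bound quadratic in the mesh size for a finite rotation group. Fu et al. (2023) extended it to deep networks and arbitrary angles, and Tan et al. (2026) to learned transformations. On the sphere, Williamson et al. (2026) obtain exact equivariance for band-limited data. Xuan (2026) surveys such estimates. These works do not determine the best error attainable on the lattice.

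Aliasing is a recognized cause of the error (Weiler et al., 2018; Gruver et al., 2022). Karras et al. (2021) suppress it with radially symmetric windowed low-pass filters, and our construction follows that idea. Our window is a variant of the radial Kaiser–Bessel window (Lewitt, 1990). The exponential accuracy of such windows is familiar from nonuniform Fourier transforms (Barnett, 2020).

Spheres through lattice points, which govern our exponents, also appear in the Steinhaus tiling problem (Kolountzakis & Wolff, 1999). Our lower bounds use the classical argument that a continuous Zak transform has a zero (Gröchenig, 2001, Chapter 8), and a Hilbert space estimate in the spirit of Araki & Yamagami (1981).

### 1.2 Main Contribution

We call an interpolation kernel *cardinal* if it reproduces the pixel values. The least relative loss of equivariance of a filter of radius $h$ is as follows.

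| Interpolation | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| general | $e^{-\pi h+o(h)}$ | $e^{-\pi h+o(h)}$ | $e^{-\pi h+o(h)}$ |
| cardinal | $e^{-\pi(2-\sqrt2)h+o(h)}$ | $e^{-\pi(3\sqrt3-2\sqrt6)h+o(h)}$ | $e^{-o(h)}$ |

Theorem 1 attains the exponential rates with layers that have the same learnable weights as those of Kundu and Kondor. It holds for all rigid motions and needs no smoothness of the input. It does use a new interpolation kernel. Some change of kernel is necessary: with linear or nearest neighbor interpolation, every filter has relative loss above $0.16$ (Proposition 1).

Theorem 2 gives the matching lower bounds. It assumes nothing about the filter except its radius, and no symmetry, positivity or band limit for the kernel.

## 2 Steerable Convolutions on a Grid

Fix $d\ge2$ and unitary representations $\rho,\rho_1$ of $\mathrm{SO}(d)$ of finite dimensions $d_\rho,d_{\rho_1}$. Rotations act unitarily on $V=\mathbb C^{d_\rho\times d_{\rho_1}}$ by $\tau(R)A=\rho(R)A\rho_1(R)^\dagger$. A $V$-valued function $P$ is *steerable* if $P(Rx)=\tau(R)P(x)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $B_r$ for the open ball of radius $r$ about the origin, and $Q=[-\frac12,\frac12]^d$.

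### 2.1 Interpolation

**Definition 1.** Fix $\alpha\in(0,1]$. An *interpolation kernel of size* $L\ge4$ is a function $\varphi:\mathbb R^d\to\mathbb R$ that vanishes outside $B_L$ and satisfies $|\varphi(x)-\varphi(x')|\le L|x-x'|^\alpha$. It is *cardinal* if $\varphi(0)=1$ and $\varphi$ vanishes on $\mathbb Z^d\setminus\{0\}$.

With $\mathcal I(x,y)=\varphi(x-y)$, these are the compactly supported kernels with $\alpha>0$ in Definition 5 of Kundu & Kondor (2025). A motion $g=(t,R)\in\mathrm{SE}(d)$ acts on a feature map of type $\rho$ by
$$[g\cdot f](x)=\rho(R)\sum_{y\in\mathbb Z^d}\varphi(g^{-1}x-y)f(y).\tag{1}$$
The identity motion leaves every feature map unchanged exactly when $\varphi$ is cardinal.

### 2.2 Discretization

A *filter of radius $h$* is a function $K:\mathbb Z^d\to V$ vanishing for $|y|>h$. It acts by $[K\star f](x)=\sum_yK(y)f(x+y)$, and $\|K\|_\infty=\max_y|K(y)|$. The filters of Kundu and Kondor have the form
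$$K(y)=\sum_{j=1}^{n_r}\sum_{s\in S}\omega_s\,\psi(r_js-y)\,P_j(s),\tag{2}$$
with $\psi=\varphi$. Here $0<r_1<\dots<r_{n_r}=h_0$, and $(S,\omega)$ is a quadrature rule for the normalized surface measure $\sigma$ on $\mathbb S^{d-1}$. Each $P_j$ is a steerable polynomial on the sphere of degree at most $\ell$, which collects the learnable weights, Clebsch–Gordan matrices and spherical harmonics. We put $\|P\|=\sum_j\max|P_j|$.

The rule has *order* $n_a$ if its weights are nonnegative and it is exact for polynomials of degree less than $n_a$. Examples are $n_a$ equally spaced points on the circle, and product Gauss rules in any dimension.

### 2.3 Loss of Equivariance

For bounded weights and a uniform grid with $n_a$ points per angle, Theorem 4 of Kundu & Kondor (2025) states that
$$\big\|g\cdot[K\star g^{-1}\cdot f](x)-[K\star f](x)\big\|_\infty\le C\big(\Delta(g)+\Delta(R)+n_a^{-\alpha}\big)\sum_y|f(y)|,\tag{3}$$
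where $\Delta(g)=\sup_{x,y}|\mathcal I(gx,y)-\sum_z\mathcal I(x,z)\mathcal I(gz,y)|$. The terms $\Delta$ do not involve the filter. For linear interpolation and a shift by half a pixel, $\Delta(g)\ge\frac12$.

The error can be written exactly. Inserting (1) twice and putting $u=g^{-1}x$ gives
$$g\cdot[K\star g^{-1}\cdot f](x)-[K\star f](x)=\sum_{w\in\mathbb Z^d}D_{R,u}(w)f(x+w),$$
$$D_{R,u}(w)=\sum_{y,z\in\mathbb Z^d}\varphi(u-z)\,\varphi\big(R(z+y-u)-w\big)\,\tau(R)K(y)-K(w).\tag{4}$$

**Definition 2.** The *loss of equivariance* is $\mathcal E(\varphi,K)=\sup_{R,u,w}|D_{R,u}(w)|$. The *relative loss* of a nonzero filter is $\mathcal E(\varphi,K)/\|K\|_\infty$.

The best factor in front of $\sum_y|f(y)|$ in (3), valid for all $g$, $x$ and $f$, is the supremum of the row norms of the matrices $D_{R,u}(w)$. It therefore lies between $\mathcal E/\sqrt{d_\rho}$ and $\mathcal E$.

**Proposition 1.** *With linear interpolation, every nonzero filter has relative loss at least $\sqrt2-\frac54$. With nearest neighbor interpolation, it has relative loss at least $1$.*

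*Proof.* Both kernels are nonnegative and satisfy $\sum_z\varphi(u-z)=1$. Choose $w$ with $|K(w)|=\|K\|_\infty$, and put $v=-u-R^{-1}w$, which is arbitrary. By (4),
$$|D_{R,u}(w)|\ge\Big(1-\sum_y\varphi(R(y+v))\Big)\|K\|_\infty.$$
Let $R$ rotate the first two coordinates by $45^\circ$. For linear interpolation and $v=\mathbf e_1/2$, the sum is $2(1-2^{-3/2})^2=\frac94-\sqrt2$. For nearest neighbor interpolation and $v=(\mathbf e_1+\mathbf e_2)/2$, it is zero. ∎

## 3 The Loss in Fourier Space

Let $\chi(s)=e^{2\pi\iota s}$, and define
$$\phi(\xi)=\int\varphi(x)\chi(-\xi\cdot x)\,dx,\qquad k(\xi)=\sum_yK(y)\chi(\xi\cdot y),\qquad \widehat D_{R,u}(\xi)=\sum_wD_{R,u}(w)\chi(\xi\cdot w).$$
We call the points of $\xi+\mathbb Z^d$ the *aliases* of $\xi$. The function
$$p(u,\xi)=\sum_z\varphi(u-z)\chi(\xi\cdot(z-u))$$
is continuous and periodic in $u$, and its $m$th Fourier coefficient is $\phi(\xi+m)$. Summing (4) against $\chi(\xi\cdot w)$ gives
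$$\widehat D_{I,u}(\xi)=\big(p(u,\xi)\,p(-u,\xi)-1\big)k(\xi).\tag{5}$$
If $\sum_m|\phi(\xi+m)|<\infty$, then $\sum_w\varphi(x-w)\chi(\xi\cdot w)=\sum_m\phi(\xi+m)\chi((\xi+m)\cdot x)$. Hence, for every $R$,
$$\widehat D_{R,u}(\xi)=\sum_m\phi(\xi+m)\,p(u,\xi_m)\,\tau(R)k(\xi_m)-k(\xi),\qquad \xi_m=R^{-1}(\xi+m).\tag{6}$$

Formula (6) suggests what the exponents should be. Let
$$\mathcal N=\{|n|:n\in\mathbb Z^d\setminus\{0\}\}.$$
A filter that passes the frequencies in $B_b$ also passes every $n+B_b$. A rotation can carry a frequency $\zeta$ into one of these unwanted copies precisely when $\operatorname{dist}(|\zeta|,\mathcal N)<b$, so the interpolation has to suppress all such $\zeta$. A general kernel can discard everything outside $B_{1/2}$, which allows $b=\frac12$. A cardinal kernel must retain an alias of every frequency, and by Lemma 1 the largest possible bandwidth is then
$$b_2=1-\frac1{\sqrt2}=0.2928\ldots,\qquad b_3=\frac{3\sqrt3}2-\sqrt6=0.1485\ldots,\qquad b_d=0\quad(d\ge4).$$

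## 4 The Optimal Loss

### 4.1 Upper Bound

**Theorem 1.** *Let either $b=\frac12$, or $d\in\{2,3\}$ and $b=b_d$. For every $h\ge10$ there are an interpolation kernel $\varphi$ of size $O(h^2)$, cardinal in the second case, and a continuous radial function $\psi$ vanishing outside $B_h$, with the following property. Every filter (2) whose quadrature rule has order $n_a>\ell$ satisfies*
$$\mathcal E(\varphi,K)\le C\left(h^{d+1}e^{-2\pi bh}+\frac{(\pi h_0)^{n_a-\ell}}{(n_a-\ell)!}\right)\|P\|,\tag{7}$$
*where $C$ depends only on $d$.*

*This filter has radius $h+h_0$. If the $r_j$ and $P_j$ are fixed, $\|P\|\ne0$ and $n_a\ge\ell+h$, then its relative loss is at most $h^{O(1)}e^{-2\pi bh}$ as $h\to\infty$.*

**Remark 1.** The right side of (7) takes the place of $C(\Delta(g)+\Delta(R)+n_a^{-\alpha})$ in (3), uniformly in $g$. Neither $\varphi$ nor $\psi$ depends on the weights, so the filter basis can still be precomputed. The last assertion shows that the gain does not come from making the filter small.

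### 4.2 Lower Bound

**Theorem 2.** *Let $\varphi$ be an interpolation kernel of size $L$, and let $K$ be a filter of radius $h\ge1$. In (a) and (b), consider any sequence of such pairs with $h\to\infty$ and $\log L=o(h)$.*

*(a) In every dimension $d\ge2$, $\ \mathcal E(\varphi,K)\ge e^{-\pi h-o(h)}\|K\|_\infty$.*

*(b) If $\varphi$ is cardinal and $d\in\{2,3\}$, then $\mathcal E(\varphi,K)\ge e^{-2\pi b_dh-o(h)}\|K\|_\infty$.*

*(c) If $\varphi$ is cardinal and $d\ge4$, then $\mathcal E(\varphi,K)\ge(hL)^{-C}\|K\|_\infty$, where $C$ depends only on $d,\alpha,\rho,\rho_1$.*

Theorems 1 and 2 establish the table in Section 1.2 whenever a nonzero steerable polynomial on the sphere exists for $(\rho,\rho_1)$. For its last entry, an upper bound of order one is given by linear interpolation and any filter supported at the origin.

**Remark 2.** The kernel that attains the cardinal exponent in three dimensions is not a low-pass kernel. It represents the frequencies near the corners of $Q$ by aliases near $(\pm\frac32,\pm\frac32,\pm\frac32)$. Their norms lie in the gap $(\sqrt6,\sqrt8)$ of $\mathcal N$, which exists because $7$ is not a sum of three squares. The resulting exponent is about $0.934$. The same construction with a windowed sinc kernel yields only $\pi(2-\sqrt3)\approx0.842$.

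## 5 Conclusion

The loss of equivariance of a steerable convolution can decay exponentially in the filter radius, and the optimal exponent is determined by the radii of the spheres that meet the lattice. Cardinal interpolation lowers this exponent in dimensions two and three and reduces it to zero from dimension four on. These are worst case statements about one linear layer. The filters attaining the rates smooth their input, and we make no claim about their effect on the accuracy of trained networks.

## A Proofs

### A.1 Proof of Theorem 1

Constants $C$ depend only on $d$. Put $\beta=b-1/h>0$ and $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$.

**The kernel.** Let $F=B_{1/2}$ if $b=\frac12$, and otherwise let $F$ be the set of Lemma 1(c). In both cases $F$ is bounded, contains $B_b$, and satisfies $\operatorname{dist}(|\zeta|,\mathcal N)\ge b$ for $\zeta\in F$. Up to null sets, $F=-F$ and the integer translates of $F$ are disjoint.

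Let $N=\lceil2h\rceil$, and let $W$ be the probability density proportional to $\prod_i\operatorname{sinc}^{2N}(\sqrt d\,hs_i)$. We have $\int\operatorname{sinc}^{2N}\ge N^{-1/2}/C$ and $\int_{|s|\ge1}\operatorname{sinc}^{2N}\le2\pi^{-2N}/(2N-1)$. Therefore
$$\varepsilon_1:=\int_{|s|\ge1/h}W(s)\,ds\le C\pi^{-4h}\le Ce^{-\pi h}.$$

Define $\varphi$ by $\phi=\mathbb 1_F*W$. Then $\varphi(x)$ is the product of $\int_F\chi(\zeta\cdot x)\,d\zeta$ and a tensor product B-spline that equals $1$ at the origin and vanishes outside $B_{Ndh}$. It is real and bounded by $1$. It is $C$-Lipschitz because $\int|\zeta|\phi(\zeta)\,d\zeta\le C$. So it is a kernel of size $O(h^2)$. When $F$ tiles, the first factor is cardinal, and hence so is $\varphi$.

The properties of $F$ give $\phi\ge0$ and, for every $\xi$,
$$\sum_m\phi(\xi+m)\le1,\qquad \sum_{m:\ \operatorname{dist}(|\xi+m|,\mathcal N)<\beta}\phi(\xi+m)\le\varepsilon_1.\tag{8}$$
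They also give $\phi\ge1-\varepsilon_1$ on $B_\beta$. Consequently $|p|\le1$ everywhere, and $|p(u,\xi)-1|\le2\varepsilon_1$ for $\xi\in B_\beta$.

**The filter.** Let $\psi$ be the inverse Fourier transform of the entire function
$$\Psi(\xi)=c_h\operatorname{sinc}^{d+1}\!\Big(\frac{2h}{d+1}\sqrt{\xi\cdot\xi-\beta^2}\Big),\qquad c_h=\Big(\frac a{\sinh a}\Big)^{d+1},\qquad a=\frac{2\pi\beta h}{d+1}.$$
Then $\Psi(0)=1$ and $c_h\le Ch^{d+1}e^{-2\pi bh}$. On $\mathbb R^d$ we have $|\Psi|\le1$, and
$$|\Psi(\xi)|\le Cc_h(1+|\xi|)^{-d-1}\qquad(|\xi|\ge\beta).\tag{9}$$
Every complex vector $z$ satisfies $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. Taking $z=(\xi,\iota\beta)$ shows that $|\Psi(\xi)|e^{-2\pi h|\operatorname{Im}\xi|}$ is bounded on $\mathbb C^d$. By (9) and Theorem C2, $\psi$ is continuous and vanishes outside $B_h$.

Put $G(\xi)=\sum_{j,s}\omega_sP_j(s)\chi(r_js\cdot\xi)$, and let $G_0$ be the same expression with the quadrature replaced by integration against $\sigma$. Both are bounded by $\|P\|$, and $G_0$ is steerable. The rule is exact on the product of $P_j$ with the Taylor polynomial of $\chi(r_js\cdot\xi)$ of degree $n_a-\ell-1$. Hence
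$$|G-G_0|\le2\|P\|\frac{(\pi h_0)^{n_a-\ell}}{(n_a-\ell)!}\qquad\text{on }B_{1/2}.$$
Poisson summation gives $k(\xi)=\sum_m(\Psi G)(\xi+m)$. Let $\kappa=\mathbb 1_{B_\beta}\Psi G_0$, which is steerable. By (9) and the last display, $\varepsilon_2:=\sup_Q|k-\kappa|$ is bounded by the right side of (7).

**The loss.** Let $\xi\in Q$. Replacing $k$ in (6) by the periodization of $\kappa$ changes the right side by at most $2\varepsilon_2$. After the replacement, the $m$th term vanishes unless $\xi_m\in n+B_\beta$ for some $n\in\mathbb Z^d$.

If $n\ne0$, then $\operatorname{dist}(|\xi+m|,\mathcal N)<\beta$, so by (8) these terms contribute at most $\varepsilon_1\|P\|$. If $n=0$, then $m=0$ and $\xi\in B_\beta$. By steerability, what remains of (6) is
$$\big(\phi(\xi)\,p(u,R^{-1}\xi)-1\big)\kappa(\xi),$$
which has norm at most $3\varepsilon_1\|P\|$. Thus $|\widehat D_{R,u}|\le2\varepsilon_2+4\varepsilon_1\|P\|$. The Fourier coefficients $D_{R,u}(w)$ obey the same bound, which proves (7).

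**The relative loss.** Under the last hypotheses, $\mathcal E$ and $\varepsilon_2$ are $O(h^{d+1}e^{-2\pi bh})$. The function $G_0$ is the Fourier transform of a fixed nonzero measure with compact support. Hence there are a unit vector $v$, an integer $q$ and $c>0$ with $|G_0(tv)|\ge ct^q$ for small $t>0$.

At $t=1/(4\pi h)$, Bernstein's inequality gives $\Psi(tv)\ge\frac12$. Therefore $(2h+2h_0+1)^d\|K\|_\infty\ge|k(tv)|\ge\frac c2t^q-\varepsilon_2$, and so $\|K\|_\infty\ge h^{-O(1)}$. ∎

### A.2 Proof of Theorem 2

Normalize $\|K\|_\infty=1$, so that $1\le\sup|k|\le(2h+1)^d$. Write $\mathcal E=\mathcal E(\varphi,K)$ and $M=hL$. Given $\epsilon\ge\mathcal E+e^{-M}$ and $0<\theta\le1$, set
$$\eta=M^{C_1}\theta^{-1/2}\epsilon,\tag{10}$$
where $C_1=C_1(d,\alpha,\rho,\rho_1)$ is sufficiently large. Call a radius $r$, and the sphere $|\zeta|=r$, *good* if
$$|k(R\zeta)-\tau(R)k(\zeta)|\le\eta\qquad\text{for all }R\text{ and all }|\zeta|=r.$$
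On a good sphere, $|k|$ varies by at most $\eta$. Lemmas 2 and 4 provide the following.

- There is a point $\xi^\circ\in\partial Q$ with $|k(\xi^\circ)|\le\eta$.
- There is a periodic set $U$ with $\operatorname{vol}(Q\setminus U)\le\theta$ such that each $\xi\in U$ has an alias on a good sphere or satisfies $|k(\xi)|\le\eta$. For cardinal $\varphi$ the first alternative always holds.

**Step 1: linking good spheres.** Let $r_0\ge\frac12$ be good, and let $c$ be a value of $|k|$ on that sphere. We claim that
$$\big||k(\zeta)|-c\big|\le2\eta\qquad\text{whenever }r=|\zeta|\text{ is good and }r\ge\operatorname{dist}(r_0,\mathcal N).\tag{11}$$
The interval $[|r-r_0|,r+r_0]$ contains some $|n|\in\mathcal N$. For $r\le r_0$ this is the hypothesis, and for $r>r_0$ the interval contains a positive integer. So the sphere of radius $r_0$ about $0$ meets the sphere of radius $r$ about $n$. Periodicity of $k$ gives (11).

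**Step 2: proof of (c).** The function $k$ is $\Lambda$-Lipschitz with $\Lambda=2\pi h(2h+1)^d$. Take $\delta=1/(12\Lambda)$, $\theta=\operatorname{vol}(B_\delta)/2$ and $\epsilon=\mathcal E+e^{-M}$. Then every ball of radius $\delta$ meets $U$. Applying this to the ball about the point $\xi^*$ of Lemma 1(b), we obtain a good $r_0\ge\frac12$ with $\operatorname{dist}(r_0,\mathcal N)\le\delta$.

Every point of $\mathbb R^d$ lies within $3\delta$ of a point of $U$ at distance at least $\delta$ from $\mathbb Z^d$. By (11), $||k|-c|\le2\eta+\frac14$ everywhere. Comparing $\xi^\circ$ with a maximum point of $|k|$ gives $1\le5\eta+\frac12$. Hence $\mathcal E+e^{-M}\ge M^{-O(1)}$. This proves (c) when $M$ exceeds a constant. The remaining case follows by enlarging $L$ and then $C$.

*From now on $h\to\infty$, $\epsilon=\mathcal E+e^{-4h}$ and $\theta=1/h$.* Then $e^{-4h}\le\eta=e^{o(h)}\epsilon$. Since $4>\pi$, it suffices to prove (a) and (b) with $\eta$ in place of $\mathcal E$. For fixed $0<\beta'<\beta<\frac12$ we use the sets
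$$\Omega=\{\xi\in(-1,1)^d:\operatorname{dist}(\xi,\mathbb Z^d)>\beta'\},\qquad\Omega'=Q\setminus B_\beta.$$
The second is a compact connected subset of the first and contains $\partial Q$.

**Step 3: if $t\ge\eta$ and $|k|\le t$ on every good sphere of radius at least $\beta'$, then $t\ge e^{-2\pi\beta'h-o(h)}$.** We have $|k|\le t$ on $U\cap\Omega$. By Lemma 5, $|k|\le e^{o(h)}t$ on $\Omega'$.

Next fix $R$, and let $\xi\in B_{1/2}$ be such that $\xi,R\xi\in U$. If $|\xi|$ is not good, any alias of $\xi$ or $R\xi$ on a good sphere has norm at least $\frac12$, so $|k(\xi)|,|k(R\xi)|\le t$. Whether or not $|\xi|$ is good, it follows that $|k(R\xi)-\tau(R)k(\xi)|\le2t$. The excluded $\xi$ have volume at most $2/h$. By Lemma 5, this difference is at most $e^{o(h)}t$ on all of $\overline{B_\beta}$, uniformly in $R$.

The function
$$\kappa(\xi)=\mathbb 1_{B_\beta}(\xi)\int_{\mathrm{SO}(d)}\tau(R)^{-1}k(R\xi)\,dR$$
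is steerable, and the two estimates give $|k-\kappa|\le e^{o(h)}t$ on $Q$. Lemma 6 yields $t\ge e^{-2\pi\beta h-o(h)}$. Now let $\beta\downarrow\beta'$.

**Step 4: if some good $r_0\ge\frac12$ has $\operatorname{dist}(r_0,\mathcal N)\le\beta'$, then $\eta\ge e^{-2\pi\beta'h-o(h)}$.** By (11) and Step 3, it is enough to show that $c\le e^{o(h)}\eta$. We may assume $c>2\eta$.

The trigonometric polynomial $q=(|k|^2-c^2)k$ has frequencies of norm at most $3h$. At each point of $U\cap\Omega$, either $|k|\le\eta$ or $||k|-c|\le2\eta$. In both cases $|q|\le12c^2\eta$. By Lemma 5, $|q|\le e^{o(h)}c^2\eta$ on $\Omega'$.

The sphere of radius $r_0$ contains a point with first coordinate $\frac12$. That point has an alias in $\partial Q$, at which $|k|\ge c-\eta>c/2$. On the other hand, $|k(\xi^\circ)|<c/2$. By connectedness, $|k|=c/2$ somewhere in $\Omega'$. At that point $|q|=\frac38c^3$, so $c\le e^{o(h)}\eta$.

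**Step 5: proof of (b).** Fix $0<\delta<\frac1{50}$. For large $h$, the set $U$ meets $\xi^*+B_\delta$. By Lemma 1(b), there is a good $r_0\ge\frac12$ with $\operatorname{dist}(r_0,\mathcal N)\le b_d+\delta$. Apply Step 4 with $\beta'=b_d+\delta$, and let $\delta\downarrow0$.

**Step 6: proof of (a).** Fix $0<\delta<\frac1{50}$, put $\beta'=\frac12-\delta$, and split the sequence into two cases. If some $r_0\ge\frac12+\delta$ is good, then $\operatorname{dist}(r_0,\mathcal N)\le\beta'$, trivially if $r_0\le1$ and by Lemma 1(a) otherwise. Step 4 then applies.

If no such radius is good, then $|k(\xi)|\le\eta$ for all $\xi\in U$ with $\operatorname{dist}(\xi,\mathbb Z^d)>\frac12+\delta$. Let $v=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $a=\frac12+2\delta$. For $s\in[a,a+\frac1{10}]$ we have $sv\in Q$, so Lemma 5 gives $|k(sv)|\le e^{o(h)}\eta$ on this interval.

Apply Theorem C4 to the entries of $k(zv)$ in the disc $|z-a|<\frac1{10}$ slit along the interval. They are bounded there by $e^{O(h)}$, and $\eta\ge e^{-4h}$. We obtain
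$$|k(sv)|\le e^{C\sqrt\delta\,h+o(h)}\eta\qquad(|s-\tfrac12|\le\delta),$$
with $C$ independent of $\delta$. Every good sphere of radius at least $\beta'$ contains one of these points. Step 3 therefore gives $\eta\ge e^{-(\pi+C\sqrt\delta)h-o(h)}$. This bound holds in both cases, and we let $\delta\downarrow0$. ∎

## B Technical Lemmas

**Lemma 1.**

*(a) For $r\ge1$, $\operatorname{dist}(r,\mathcal N)\le\min\{(2r-1)^{-1/2},\,0.45\}$.*

*(b) There is a point $\xi^*$ all of whose aliases $\zeta$ satisfy $|\zeta|\ge1/\sqrt2$ and $\operatorname{dist}(|\zeta|,\mathcal N)\le b_d$.*

*(c) For $d\in\{2,3\}$ there is a bounded measurable set $F\supset B_{b_d}$ on which $\operatorname{dist}(|\zeta|,\mathcal N)\ge b_d$, such that, up to null sets, $F=-F$ and the integer translates of $F$ tile $\mathbb R^d$.*

*Proof.* (a) Let $i=\lfloor r\rfloor$ and $t=\sqrt{r^2-i^2}$. Some integer $j$ satisfies $|j^2-t^2|\le t$. For $t\le1$ take $j=0$, and for $t>1$ use $\sqrt{t^2+t}-\sqrt{t^2-t}\ge1$. Then
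$$\big|r-\sqrt{i^2+j^2}\big|\le\frac t{r+i}=\sqrt{\frac{r-i}{r+i}}\le(2r-1)^{-1/2}.$$
This is less than $0.45$ for $r\ge3$. For $r\le3$ use the radii $1,\sqrt2,2,\sqrt5,3$.

(b) Let the first $\min(d,4)$ coordinates of $\xi^*$ be $\frac12$ and the others zero. The bound on $|\zeta|$ is clear. If $d\ge4$, then $|\zeta|^2$ is a positive integer, so $|\zeta|\in\mathcal N$ by Theorem C1.

If $d=3$, then $|\zeta|^2=j-\frac14$ with $j$ odd and positive. When $j\not\equiv7\pmod8$, we have $\sqrt j\in\mathcal N$, at distance at most $1-\sqrt3/2<b_3$. When $j\equiv7\pmod8$, we have $\sqrt{j-1}\in\mathcal N$, at distance at most $\sqrt{27/4}-\sqrt6=b_3$.

If $d=2$, then $|\zeta|^2=j+\frac12$ with $j\ge0$ even, and there are four cases.

- For $j=0$ the distance is $b_2$.
- For $j\ge40$ it is less than $0.2921$, by (a).
- For $j=6,14,22,30,38$, the squared radii $8,16,25,32,40$ respectively give distances less than $0.28$.
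- For all other $j$, one of $j$ and $j+1$ is a sum of two squares, and the distance is at most $1/(4\sqrt2)$.

(c) For $d=2$ take $F=Q$. For $d=3$, keep the points $\xi\in Q$ with $|\xi|\le0.85$, whose norms are at distance at least $0.15$ from $\mathcal N$. Every other $\xi\in Q$ has $|\xi_i|>0.47$ for each $i$. Replace it by the alias with coordinates $\zeta_i=\xi_i-2\operatorname{sign}\xi_i$. Then $1.5\le|\zeta_i|<1.53$, so $\sqrt6+b_3\le|\zeta|<2.66<\sqrt8-b_3$. No element of $\mathcal N$ lies in $(\sqrt6,\sqrt8)$. ∎

In Lemmas 2–4 we use the notation of Appendix A.2. Thus $\|K\|_\infty=1$, $M=hL$, and implied constants depend only on $d,\alpha,\rho,\rho_1$. Note that $|\varphi|\le L^2$, and that $D_{R,u}(w)=0$ for $|w|>h+2L$. In particular, $|\widehat D_{R,u}|\le M^{O(1)}\mathcal E$.

**Lemma 2.** *There is $\xi^\circ\in\partial Q$ with $|k(\xi^\circ)|\le M^{O(1)}\mathcal E$.*

*Proof.* The continuous function
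$$Z(s,t)=\chi(st)\,p(s\mathbf e_1,t\mathbf e_1+\tfrac12\mathbf e_2)=\sum_z\varphi(s\mathbf e_1-z)\chi(tz_1+\tfrac12z_2)$$
has period $1$ in $t$, and $Z(1,t)=\chi(t)Z(0,t)$. If it had no zero, the loops $Z(0,\cdot)$ and $Z(1,\cdot)$ would be homotopic in $\mathbb C\setminus\{0\}$ with winding numbers differing by one. So $p(u,\xi^\circ)=0$ for some $u$ and some $\xi^\circ\in\partial Q$. By (5), $k(\xi^\circ)=-\widehat D_{I,u}(\xi^\circ)$. ∎

The terms of (6) can cancel, so a small loss does not directly control any one of them. The next lemma overcomes this by combining $R$ with $R^{-1}$.

**Lemma 3.** *Let $\lambda:V\to\mathbb C$ be a matrix entry and $R\in\mathrm{SO}(d)$. Put $a_1(\zeta)=\lambda(k(\zeta))$ and $a_2(\zeta)=\lambda(\tau(R)k(R^{-1}\zeta))$. Then*
$$\big\|\phi\cdot\min(|a_1-a_2|,|a_1+a_2|)\big\|_{L^2(\mathbb R^d)}\le M^{O(1)}\mathcal E.$$

*Proof.* Mollifications of $\varphi$ are supported in $B_{L+1}$ and converge uniformly to $\varphi$, and both sides converge along them. So we may assume that $\varphi$ is smooth. All series below then converge absolutely.

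Write $\tilde\phi=\phi\circ R^{-1}$. Note that $a_1$ is $\mathbb Z^d$-periodic and $a_2$ is $R\mathbb Z^d$-periodic. Let $c_n(\zeta)$ and $c'_m(\zeta)$ be the Fourier coefficients in $u$ of $\lambda(\widehat D_{R,u}(\zeta))$ and $\lambda(\tau(R)\widehat D_{R^{-1},u}(R^{-1}\zeta))$, respectively. By (6),
$$\begin{aligned}
c_n(\zeta)&=\sum_m\tilde\phi(\zeta+m+Rn)\,(\phi a_2)(\zeta+m)-\delta_{n0}\,a_1(\zeta),\\
c'_{-m}(\zeta+m)&=\sum_n\tilde\phi(\zeta+m+Rn)\,(\phi a_1)(\zeta+Rn)-\delta_{m0}\,a_2(\zeta).
\end{aligned}$$
Define operators on $L^2(\mathbb R^d)$ by
$$\mathcal Av(\zeta)=\sum_nc_n(\zeta)\,v(\zeta+Rn),\qquad\mathcal Bv(\zeta)=\sum_mc'_{-m}(\zeta+m)\,v(\zeta+m).$$
The double sums in $\mathcal A(\phi a_1)$ and $\mathcal B(\phi a_2)$ are identical. Therefore
$$\mathcal A(\phi a_1)-\mathcal B(\phi a_2)=\phi\,(a_2^2-a_1^2).\tag{12}$$

To bound $\mathcal A$, write $c_n(\zeta)=\sum_w\chi(w\cdot\zeta)\,d_{w,n}$, where $d_{w,n}$ are the Fourier coefficients of $u\mapsto\lambda(D_{R,u}(w))$. Only $M^{O(1)}$ values of $w$ occur. For each of them, $v\mapsto\sum_nd_{w,n}v(\cdot+Rn)$ is a Fourier multiplier whose symbol is bounded by $\mathcal E$. Hence $\|\mathcal A\|\le M^{O(1)}\mathcal E$. The same argument bounds $\mathcal B$, with the unimodular factor applied before the multiplier. By periodicity, $\mathcal A$ commutes with multiplication by $a_2$, and $\mathcal B$ with multiplication by $a_1$.

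Choose a measurable sign $s(\zeta)\in\{\pm1\}$ minimizing $|a_1-sa_2|$. Put $Z=\phi\,(a_1-sa_2)\in L^2$ and $T=|a_1+sa_2|$. Then $|a_1|,|a_2|\le T$ and $|Z|\le|\phi|T$. Substituting $\phi a_1=s\phi a_2+Z$ and $\phi a_2=s\phi a_1-sZ$ in (12) gives
$$|Z|\,T\le T\big(|\mathcal A(s\phi)|+|\mathcal B(s\phi)|\big)+|\mathcal AZ|+|\mathcal B(sZ)|.$$
Multiply by $|Z|/T$ where $T>0$, noting that $Z=0$ elsewhere. We obtain
$$|Z|^2\le|Z|\big(|\mathcal A(s\phi)|+|\mathcal B(s\phi)|\big)+|\phi|\big(|\mathcal AZ|+|\mathcal B(sZ)|\big).$$
Integration and the Cauchy–Schwarz inequality give $\|Z\|_2\le2(\|\mathcal A\|+\|\mathcal B\|)\|\phi\|_2$. Finally, $\|\phi\|_2=\|\varphi\|_2\le M^{O(1)}$. ∎

**Lemma 4.** *Let $\eta$ be as in (10), with $C_1$ sufficiently large. There is a measurable $\mathbb Z^d$-periodic set $U$ with $\operatorname{vol}(Q\setminus U)\le\theta$ such that each $\xi\in U$ has an alias on a good sphere or satisfies $|k(\xi)|\le\eta$. If $\varphi$ is cardinal, the first alternative always holds.*

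*Proof.* If $|p(0,\xi)|<\frac12$, then (5) with $u=0$ gives $|k(\xi)|\le M^{O(1)}\mathcal E\le\eta$. We put all such $\xi$ in $U$. There are none when $\varphi$ is cardinal, since then $p(0,\xi)=1$.

Let $Q'$ be the rest of $[-\frac12,\frac12)^d$. For $\xi\in Q'$, the function $p(\cdot,\xi)$ is $\alpha$-Hölder with constant $M^{O(1)}$. A Fejér mean of order $M^{O(1)}$ therefore has modulus at least $\frac14$ at the origin. That mean is a sum of $M^{O(1)}$ coefficients $\phi(\xi+m)$ with weights in $[0,1]$. So we can measurably choose an alias $\zeta(\xi)$ with
$$|\zeta(\xi)|\le M^{O(1)},\qquad|\phi(\zeta(\xi))|\ge M^{-O(1)}.$$

Put $v_{\zeta,\lambda}(R)=\lambda(\tau(R)k(R^{-1}\zeta))$ and
$$J(\zeta)=\sum_\lambda\int_{\mathrm{SO}(d)}\operatorname{dist}\big(v_{\zeta,\lambda}(R),\{\pm v_{\zeta,\lambda}(I)\}\big)^2\,dR,$$
where the sum runs over the matrix entries. Lemma 3 gives $\int|\phi|^2J\le M^{O(1)}\epsilon^2$. The map $\xi\mapsto\zeta(\xi)$ is an injective piecewise translation, so $\int_{Q'}J(\zeta(\xi))\,d\xi\le M^{O(1)}\epsilon^2$. By Markov's inequality, $J(\zeta(\xi))\le M^{O(1)}\epsilon^2/\theta$ outside a subset of $Q'$ of volume at most $\theta$. We put the $\xi$ satisfying this bound, and their aliases, in $U$.

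It remains to remove the sign ambiguity. Fix such a $\zeta=\zeta(\xi)$ and an entry $\lambda$, and let $\mu$ be the diameter of the range of $v=v_{\zeta,\lambda}$. Suppose that $\mu\ge e^{-M}$. For a rotation $R$ and a skew-symmetric matrix $X$ of norm one, the function $z\mapsto v(Re^{zX})-v(R)$ is entire. It is bounded by $\mu$ on $\mathbb R$ and by $\exp(M^{O(1)})$ on the strip $|\operatorname{Im}z|\le1$. The three lines theorem bounds it by $\mu\exp(M^{O(1)}|\operatorname{Im}z|)$ on that strip. By Cauchy's estimate, $v$ is Lipschitz on $\mathrm{SO}(d)$ with constant $M^{O(1)}\mu$.

The range of $v$ is compact and connected and has diameter $\mu$. It is therefore not contained in the union of the open discs of radius $\mu/4$ about $\pm v(I)$. By the Lipschitz bound, $\operatorname{dist}(v,\{\pm v(I)\})\ge\mu/8$ on a ball of Haar measure $M^{-O(1)}$. Thus $\mu^2\le M^{O(1)}J(\zeta)$.

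Since $e^{-M}\le\epsilon$, we have $\mu\le M^{O(1)}\theta^{-1/2}\epsilon$ in all cases. Hence the set $\{\tau(R)^{-1}k(R\zeta):R\in\mathrm{SO}(d)\}$ has diameter at most $\eta$. Because $\tau$ is unitary and rotations act transitively on spheres, $|\zeta|$ is good. ∎

**Lemma 5.** *Fix $C_0>0$ and a compact subset $\Omega'$ of an open set $\Omega\subset\mathbb R^d$. Let $q:\mathbb C^d\to V$ be entire with $|q(z)|\le e^{C_0h(1+|\operatorname{Im}z|)}$, and let $t\ge e^{-C_0h}$. If $|q|\le t$ on $\Omega$ outside a set of volume at most $C_0/h$, then $|q|\le e^{o(h)}t$ on $\Omega'$ as $h\to\infty$, uniformly in $q$ and $t$.*

*Proof.* It suffices to treat each entry, so let $q$ be scalar. Put $u=\log^+(|q|/t)$, which is at most $2C_0h$ on $\mathbb R^d$. In one variable, combine the sub-mean value inequality on a circle of radius $\delta$ with the Poisson bound of Theorem C3. For real $x$ this gives
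$$u(x)\le C_0h\delta+\int u(x+\delta s)\,\Pi(s)\,ds,$$
where $\Pi$ is a fixed probability density, namely the average of the Poisson kernels of the points of the unit circle. Applying this in each variable in turn yields
$$u(x)\le dC_0h\delta+\int_{\mathbb R^d}u(x+\delta s)\prod_i\Pi(s_i)\,ds.$$
The integrand vanishes unless $x+\delta s$ lies outside $\Omega$ or in the exceptional set. The probability of the first event tends to zero with $\delta$, uniformly for $x\in\Omega'$. For fixed $\delta$, the probability of the second tends to zero uniformly as $h\to\infty$, by absolute continuity of the integral. Letting $h\to\infty$ and then $\delta\to0$ gives $\sup_{\Omega'}u=o(h)$. ∎

**Lemma 6.** *Fix $0<\beta<\frac12$, and let $K$ be a filter of radius $h$ with $\|K\|_\infty=1$. Let $\kappa$ be measurable, steerable, zero outside $B_\beta$ and bounded by $(2h+1)^d$. If $|k-\kappa|\le t$ on $Q$ for some $t\ge e^{-4h}$, then $t\ge e^{-2\pi\beta h-o(h)}$.*

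*Proof.* The function $H(x)=\int\kappa(\xi)\chi(-\xi\cdot x)\,d\xi$ is steerable, so $|H|$ is radial. Also $|H-K|\le t$ on $\mathbb Z^d$. Let $q(z)$ be an entry of $H(z\mathbf e_1)$. Then $|q(r)|\le t$ for every $r\in\mathcal N$ with $r>h$. Moreover,
$$|q(z)|\le(2h+1)^de^{2\pi\beta|\operatorname{Im}z|},\qquad\sup_{\mathbb R}|q^{(N)}|\le(2h+1)^d\pi^N.$$

Let $r\ge h$, $\delta=h^{-1/2}$ and $N=\lceil9h/\log h\rceil$. By Lemma 1(a), there are $x_1,\dots,x_N\in\mathcal N$ with $|x_j-r-3j\delta|\le\delta$. They satisfy $x_j>h$, $|x_j-r|\le4j\delta$ and $|x_i-x_j|\ge|i-j|\delta$. The $j$th Lagrange basis polynomial for these nodes is therefore at most $4^{N-1}\binom Nj$ in modulus at $r$. The interpolation formula with remainder gives
$$|q(r)|\le8^Nt+(2h+1)^d(4\pi\delta)^N\le e^{o(h)}t+e^{-9h/2+o(h)}\le e^{o(h)}t.$$
Since $|H|$ is radial, the same bound holds for $r\le-h$.

On the plane slit along $(-\infty,-h]$ and $[h,\infty)$, the principal square root satisfies $\operatorname{Re}\sqrt{h^2-z^2}\ge|\operatorname{Im}z|$. So $q(z)\exp(-2\pi\beta\sqrt{h^2-z^2})$ is bounded and holomorphic there, with boundary values at most $e^{o(h)}t$. By Theorem C4, this bound holds throughout the slit plane. Hence $|H|\le e^{2\pi\beta h+o(h)}t$ on $\mathbb R^d$, and
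$$1=\|K\|_\infty\le t+e^{2\pi\beta h+o(h)}t.\qquad∎$$

## C Auxiliary Results

**Theorem C1 (Lagrange, Legendre).** *Every positive integer is a sum of four squares. It is a sum of three squares if and only if it is not of the form $4^i(8j+7)$.*

See Serre (1973), Appendix to Chapter IV.

**Theorem C2 (Paley–Wiener–Schwartz).** *If $\Psi$ is entire on $\mathbb C^d$ and $|\Psi(\xi)|\le Ae^{2\pi h|\operatorname{Im}\xi|}$, then its inverse Fourier transform is supported in $\overline{B_h}$.*

See Hörmander (1983), Theorem 7.3.1.

**Theorem C3 (Bernstein and Poisson bounds).** *If $q$ is entire on $\mathbb C$ and $|q(z)|\le Ae^{a|\operatorname{Im}z|}$, then $\sup_{\mathbb R}|q'|\le a\sup_{\mathbb R}|q|$. Moreover, for $y\ne0$,*
$$\log^+|q(x+\iota y)|\le a|y|+\frac1\pi\int\frac{|y|\,\log^+|q(s)|}{(s-x)^2+y^2}\,ds.$$

See Boas (1954), Chapters 6 and 11.

**Theorem C4 (Two constants theorem).** *Let $q$ be holomorphic with $|q|\le A$ on a simply connected domain other than $\mathbb C$. Suppose that $\limsup|q|\le a$ at every point of a Borel part $E$ of the boundary, where $0<a\le A$. Then $|q(z)|\le a(A/a)^{\omega(z)}$, where $\omega(z)$ is the harmonic measure at $z$ of the rest of the boundary.*

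See Ransford (1995), Section 4.3. The point at infinity has harmonic measure zero. For the unit disc slit along $E=[0,1]$, the square root map gives $\omega(-r)=\frac4\pi\arctan\sqrt r$.
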